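\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hp}{\hat p}
\newcommand{\bK}{\overline{K}}
\newcommand{\bsK}{\overline{sK}}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\Open}{\mathrm{Open}}
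\newcommand{\Obf}{\mathrm{Obf}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Online Multicalibration Is Hard\\ Even When Online Regression Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Jung, Reingold and Roth \cite{GJRR} reduced online multicalibration with respect to a class $\cF$ to online squared loss regression over $\cF$. With later refinements, a regression algorithm with regret $\lambda$ gives $L_1$-multicalibration error $O((\lambda/T)^{1/3})$ in polynomial time. In exponential time one can get $O((\lambda/T)^{1/2})$ whenever $\lambda\ge T^{1/3}$. We show that no polynomial time algorithm closes this gap, whether or not it has the form of a reduction.

Assuming only that one-way functions exist, we construct an explicit class that has a deterministic polynomial time regression algorithm with near-optimal worst case regret $\tilde O(\lambda)$, but on which every polynomial time forecaster has error at least $(\lambda/T)^{2/5}$, up to an arbitrarily small power of $T$. The regression algorithm uses list decoding: whenever it falls behind the class, the labels it has seen form a noisy encoding of a secret key. Under a stronger obfuscation assumption, the same construction gives the exponent $1/3$, which matches the upper bound. Finally, under the tensor PCA conjecture, we find the exponent $2/5$ again for a natural class, the groups defined by two categorical attributes. We leave open whether one-way functions alone give the exponent $1/3$.
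\end{abstract}

\section{Introduction}

\paragraph{Multicalibration} Forecasts $\hp_1,\dots,\hp_T$ of binary labels $y_1,\dots,y_T$ are multicalibrated \cite{HKRR} with respect to a class $\cF$ if no $f\in\cF$ correlates with the residuals on the rounds that share a forecast. The $L_1$-multicalibration error is
\[
\max_{f\in\cF}\ \frac1T\sum_{p}\Big|\sum_{t:\hp_t=p}f(x_t)(y_t-p)\Big|.
\]
Moving the maximum inside the sum over $p$ gives the stronger notion of \emph{swap} multicalibration \cite{GKR}. Both imply omniprediction for Lipschitz convex losses \cite{GKRSW,GJRR}.

\paragraph{The Price of Efficiency} Garg et al.\ \cite{GJRR} gave two online multicalibration algorithms. The first runs a regression algorithm for $\cF$ separately for each forecast value. It is efficient whenever regression is, and it obtains the swap guarantee as a byproduct. The second enumerates $\cF$, obtains only the ordinary guarantee, and has a better rate. They asked whether efficiency has to cost anything.

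For the dependence on $T$ alone, it does not. Efficient algorithms now reach $L_1$ error $\tilde O(T^{-1/3})$ \cite{LSS,HLSS}, which is optimal \cite{CLNR1}. But reductions to regression matter most when $\cF$ is large, and there the two approaches still differ. Let $\lambda$ be the regret of regression over $\cF$; for a finite class, think of $\lambda\approx\ln|\cF|$. To reach error $\epsilon$, the efficient approach learns $\cF$ afresh on each of $1/\epsilon$ level sets and needs about $\lambda/\epsilon^3$ rounds. In exponential time, $\lambda/\epsilon^2+1/\epsilon^3$ rounds are enough (Proposition~\ref{prop:upper}). For swap multicalibration, the product of the class complexity and $1/\epsilon^3$ is statistically necessary \cite{Oko}. For ordinary multicalibration there is no statistical obstacle, and one might hope that a better algorithm, perhaps one tailored to $\cF$, avoids the product whenever regression is easy.

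\subsection{Our Results and Techniques}

\paragraph{A Lower Bound from One-Way Functions} Our main result rules this out. Throughout, $\lambda=T^\theta$ for a fixed $\theta\in[1/3,1)$, and $\eta>0$ is an arbitrarily small constant.

\begin{theorem}[Informal, See Corollary~\ref{cor:owf}]
Suppose one-way functions exist. There is an efficiently evaluable class with $\ln|\cF|=O(\lambda)$ whose affine closure has a polynomial time online regression algorithm with regret $O(\lambda\log T)$, which is optimal up to the logarithm. Multicalibration error $\tilde O((\lambda/T)^{1/2})$ is achievable. But an efficient oblivious adversary forces error $(\lambda/T)^{2/5}T^{-\eta}$ on every polynomial time forecaster.
\end{theorem}

For example, at $\lambda=T^{1/3}$ the error can be made $\tilde O(T^{-1/3})$, and no efficient forecaster does better than $T^{-4/15-\eta}$. The forecaster may know the code of the class, of the regression algorithm and of the adversary.

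The construction exploits the absolute values in the definition. Each function in the class consists of $m\approx1/\epsilon$ pseudorandom tables $c_1,\dots,c_m$, multiplied by signs $s_1,\dots,s_m$. The adversary perturbs the labels at the $j$th forecast level by $\epsilon c_j$, and \emph{does not use the signs}. The function still witnesses a multicalibration error, because the sign $s_j$ disappears inside the $j$th absolute value. To avoid the error, the forecaster would have to predict pseudorandom bits.

The difficulty is to make regression easy on \emph{every} sequence. A regression algorithm falls far behind the function only if, in aggregate, the labels agree with the signed tables $s_jc_j$. We arrange that each table becomes public when the next one starts. The algorithm can then turn the old labels into a noisy estimate of $s$. We take $s$ to be an error correcting encoding of the seed that generates all of the tables. So once the regret is large, the algorithm decodes the seed, and from then on it keeps pace with the function. A forecaster facing our adversary never gets such an estimate of $s$.

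\paragraph{Tightness} The exponent $2/5$ comes from the decoding radius of the code. We isolate what we need from the code as a primitive, which we call a sign lock. Obfuscation gives a better lock, and shows that the efficient upper bound is the best possible.

\begin{theorem}[Informal, See Corollary~\ref{cor:obf}]
If, in addition, one specific family of evasive circuits can be obfuscated, the lower bound improves to $(\lambda/T)^{1/3}T^{-\eta}$ in $L_1$ and $(\lambda/T)^{2/3}T^{-2\eta}$ in $L_2$.
\end{theorem}

Under this assumption, the swap guarantee that comes with the approach of \cite{GJRR} is essentially free. Giving it up does not improve the worst case exponent of efficient algorithms.

\paragraph{Extension to a Natural Class} The gap also appears without a cryptographic design. Suppose individuals have three attributes with $n$ values each, and a group is defined by restricting any two attributes to arbitrary sets of values.

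\begin{theorem}[Informal, See Theorem~\ref{thm:tensor}]
For these groups, error $\tilde\Theta(1/n)$ is achievable in $\tilde O(n^3)$ rounds. Under the tensor PCA conjecture, polynomial time forecasters cannot achieve it in $n^{3.5-\eta}$ rounds.
\end{theorem}

\subsection{Additional Related Work}

Online multicalibration algorithms for finite classes appear in \cite{GJNPR,NRRX,GMS}. The oracle efficient rates of \cite{GJRR} were improved by Ghuge et al.\ \cite{GMS}, by Luo et al.\ \cite{LSS} for linear functions, and by Hu et al.\ \cite{HLSS} given an online agnostic learner. Farina and Perdomo \cite{FP} give a reduction that loses nothing, from a learner for the class of \emph{tests}, which here is the class of products $\sigma(p)f(x)$. Our results show that a learner for $\cF$ cannot take the place of theirs.

The lower bounds of Qiao and Valiant \cite{QV} and Dagan et al.\ \cite{DDFGKO} for calibration, and of Collina et al.\ \cite{CLNR1,CLNR2} for multicalibration, are information theoretic. Such bounds cannot exceed the rate achievable in exponential time, and ours exceed it by a polynomial factor. From Collina et al.\ we borrow the staircase of label means, and the idea of detecting inaccurate forecasts by expanding a threshold in an orthogonal basis. The earlier computational hardness results that we know of either start from a class that is hard to learn \cite{HKRR} or concern many outcomes \cite{HK,GHR}.

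Cryptographic gaps between efficient and inefficient sample complexity go back to Decatur, Goldreich and Ron \cite{DGR}, who also used error correcting codes, and to Servedio \cite{Ser}. In those works learning is the hard task, whereas we must keep it easy on all noisy sequences. Examples that reveal the past of a pseudorandom sequence and hide its future were used by Blum \cite{Blum}. Sign locks are a variant of fuzzy commitments \cite{JW}, and the decoder in our first lock is due to Guruswami and Sudan \cite{GS99,GS00}. Section~\ref{sec:tensor} uses the difference in difficulty between matrices and third order tensors, as do \cite{DLS,BM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setting}
We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean norm. In round $t\in[T]$ the adversary presents $x_t\in\cX$, the forecaster announces a possibly random $\hp_t\in[0,1]$, and the adversary reveals $y_t\in\{0,1\}$, chosen without seeing $\hp_t$. We call the resulting transcript $\pi$. Forecasts need not lie on a grid.

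Classes are indexed by the horizon $T$. A forecaster is \emph{efficient} if it is a randomized circuit of size $\poly(T)$. Hardness assumptions and indistinguishability likewise refer to polynomial size circuits. One-way functions imply pseudorandom generators with any polynomial stretch \cite{HILL}.

\subsection{Multicalibration}
\begin{definition}[Multicalibration Errors \cite{GJRR}]
For a forecast value $p$ that occurs in $\pi$, let $S(p)=\{t:\hp_t=p\}$, $n(p)=|S(p)|$, and $K(p,f)=\frac1{n(p)}\sum_{t\in S(p)}f(x_t)(y_t-p)$. For $e\in\{1,2\}$ let
\[
\bK_e(\pi,f)=\sum_p\frac{n(p)}T|K(p,f)|^e,\qquad \bK_e(\pi,\cF)=\max_{f\in\cF}\bK_e(\pi,f),\qquad \bsK_e(\pi,\cF)=\sum_p\frac{n(p)}T\max_{f\in\cF}|K(p,f)|^e .
\]
\end{definition}
We have $\bK_1^2\le\bK_2\le\bsK_2$. The map $f\mapsto\bK_1(\pi,f)$ is a seminorm, and for every $\sigma:[0,1]\to[-1,1]$,
\begin{equation}\label{eq:test}
\frac1T\sum_{t}\sigma(\hp_t)f(x_t)(y_t-\hp_t)\le\bK_1(\pi,f).
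\end{equation}

\subsection{Online Regression}
The reduction of \cite{GJRR} needs a class that is closed under affine transformations, so we build this into the definition. We also allow real labels. Both choices strengthen our results.

\begin{definition}[Regression Algorithm]
A regression algorithm for $\cF$ with regret $r$ is a deterministic online algorithm whose predictions $\hat y_t\in[0,1]$ satisfy
\[
\sum_t(\hat y_t-y_t)^2\le\sum_t(b+af(x_t)-y_t)^2+r
\]
for all $f\in\cF$, all $a,b\in\R$, and all sequences of at most $T$ examples in $\cX\times[0,1]$.
\end{definition}

We build such algorithms from exponential weights.

\begin{fact}[{Mixtures \cite[Section 3.3]{CL}}]\label{fact:mix}
Give each expert $e$ a prior probability $P_e$ and clip its predictions to $[0,1]$. The \emph{mixture} averages the predictions with weights proportional to $P_e\exp(-L_e/2)$, where $L_e$ is the squared loss of $e$ so far. On every prefix of every sequence, its regret to $e$ is at most $2\ln(1/P_e)$.
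\end{fact}

Clipping only lowers an expert's loss, so the bound also holds against the unclipped expert. The \emph{table learner} on a set of size $d$ runs, for each element, a uniform mixture of the constants $0,\frac1T,\dots,1$. Its regret to any real function on the set is at most $d(2\ln(T+1)+1)$. We ignore numerical precision: computing mixtures to within $1/\poly(T)$ changes our total regret bounds by $O(1)$.

The next proposition records the rates to which we compare our lower bounds. Its proof uses standard techniques \cite{GJNPR,GJRR,GMS,LSS,HLSS} and is in Appendix~\ref{app}.

\begin{proposition}\label{prop:upper}
Let $\cF$ be a finite class of $[-1,1]$-valued functions. Each of the following is achievable against every adversary.
\begin{enumerate}
\item[(a)] Given a regression algorithm with regret $r\in[1,T]$, and polynomially many calls to it and other steps: $\E[\bsK_2(\pi,\cF)]=O((r/T)^{2/3})$.
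\item[(b)] Given the same algorithm, and exponentially many calls: $\E[\bK_1(\pi,\cF)]=O(\sqrt{r/T}+T^{-1/3})$.
\item[(c)] By enumeration: $\E[\bK_2(\pi,\cF)]=O(\ln|\cF|/T+(\log T/T)^{2/3})$.
\end{enumerate}
\end{proposition}

\section{A Lower Bound from One-Way Functions}\label{sec:main}

The argument has four steps.
\begin{enumerate}
\item On a perturbed staircase of label means, a multicalibrated forecaster has to predict the perturbation (Section~\ref{sec:predict}).
\item There is a way to encode a secret in a sign vector so that any vector correlated with it reveals the secret (Section~\ref{sec:lock}).
\item From this encoding we build a class, and give an efficient regression algorithm for it (Sections~\ref{sec:class} and~\ref{sec:learner}).
\item Efficient forecasters cannot predict the perturbations that this class supplies (Section~\ref{sec:hard}).
\end{enumerate}

\subsection{From Multicalibration to Prediction}\label{sec:predict}
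Fix $m\ge2$ and let
\[
\epsilon=\frac1{8m},\qquad \mu_j=\frac14+\frac j{2m}\quad(j\in[m]).
\]
Let $J(p)$ be the integer nearest to $2m(p-\frac14)$, with ties broken upward. Suppose each context $x_t$ determines a \emph{level} $j_t\in[m]$, and let $\cG$ be the class of all $\{\pm1\}$-valued functions of the level. Define
\[
h_t=4m(\hp_t-\mu_{j_t})\cdot\mathbf 1[J(\hp_t)=j_t]\in[-1,1].
\]
We think of $h_t$ as the forecaster's guess of the direction in which the label mean deviates from $\mu_{j_t}$.

\begin{lemma}\label{lem:predict}
Let $f^*$ be a random function and $s\in\{\pm1\}^m$ a random vector. Suppose that in every round $g_t:=s_{j_t}f^*(x_t)\in\{\pm1\}$ and $\E[y_t\mid f^*,s,x_t,\hp_t]=\mu_{j_t}+\epsilon g_t$. Then, for an absolute constant $C$,
\[
\E\big[\bK_1(\pi,f^*)\big]+C\ln m\cdot\E\big[\bK_1(\pi,\cG)\big]\ \ge\ \epsilon\Big(1-\frac2T\sum_t\E[g_th_t]\Big).
\]
\end{lemma}
\begin{proof}
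Set $s_i=0$ for $i\notin[m]$ and $\sgn(0)=0$, and let
\[
\psi_t=s_{J(\hp_t)}f^*(x_t)+2\,\sgn(j_t-J(\hp_t)),\qquad e_t=\mu_{j_t}+\epsilon g_t-\hp_t .
\]
Then $\E[\psi_t(y_t-\hp_t)]=\E[\psi_te_t]$. If $J(\hp_t)<j_t$, then $\hp_t\le\mu_{j_t}-2\epsilon$, so $e_t\ge\epsilon$, and $\psi_t\ge1$. If $J(\hp_t)>j_t$, then likewise $e_t\le-\epsilon$ and $\psi_t\le-1$. In both cases $h_t=0$. If $J(\hp_t)=j_t$, then $\psi_t=g_t$ and $e_t=\epsilon g_t-2\epsilon h_t$. So in all cases $\psi_te_t\ge\epsilon(1-2g_th_t)$.

It remains to bound $\frac1T\sum_t\psi_t(y_t-\hp_t)$ from above. By \eqref{eq:test}, the first term of $\psi_t$ contributes at most $\bK_1(\pi,f^*)$. For the second, let $M=2m$ and note that $|j_t-J(\hp_t)|<M$. The discrete sine expansion of the sign function is
\[
\sgn(i)=\sum_{l\text{ odd},\ 0<l<M}a_l\sin\frac{\pi li}M\quad\text{for integers }|i|<M,\qquad 0\le a_l=\frac2M\cot\frac{\pi l}{2M}\le\frac4{\pi l}.
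\]
Each $\sin(\pi l(j-J(p))/M)$ is a sum of two products of a $[-1,1]$-valued function of $p$ and a $[-1,1]$-valued function of $j$. The latter lies in the convex hull of $\cG$. By \eqref{eq:test}, the second term contributes at most $4\sum_la_l\cdot\bK_1(\pi,\cG)\le C\ln m\cdot\bK_1(\pi,\cG)$.
\end{proof}

\subsection{Sign Locks}\label{sec:lock}
Let $\kappa$ be a security parameter and let $m\le\poly(\kappa)$ be a power of $4$.

\begin{definition}[Sign Lock]
A sign lock with threshold $\rho=\rho(\kappa,m)\ge1$ is a pair of deterministic algorithms. $\Lock(k;\omega)$ maps a secret $k\in\{0,1\}^\kappa$ and coins $\omega\in\{0,1\}^\kappa$ to signs $s\in\{\pm1\}^m$ and a public string $Z$, in time $\poly(\kappa)$. $\Open(Z,w)$ maps a string and a vector $w\in\mathbb Z^m$ with $\|w\|_\infty\le2^\kappa$ to a list, in time $\poly(\kappa,\|w\|_\infty)$. We require:
\begin{enumerate}
\item \emph{Opening.} If $(s,Z)=\Lock(k;\omega)$ and $\langle w,s\rangle>\sqrt\rho\,\|w\|$, then $(k,s)\in\Open(Z,w)$.
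\item \emph{Hiding.} For independent uniform $k,k',\omega$ and $(s,Z)=\Lock(k;\omega)$, the pairs $(Z,k)$ and $(Z,k')$ are indistinguishable.
\end{enumerate}
\end{definition}

Our first lock is a Reed--Solomon code concatenated with a Hadamard code, and needs no assumption. We use weighted list decoding in the following form.

\begin{fact}[\cite{GS99,KV}]\label{fact:gs}
Given nonnegative integer weights $W(\xi,\gamma)$ on $\Fq^2$, a deterministic algorithm running in time $\poly(q,\kappa,\sum W)$ lists every $P\in\Fq[X]$ of degree at most $\kappa$ such that
\[
\sum_\xi W(\xi,P(\xi))>\Big(\kappa\sum_{\xi,\gamma}W(\xi,\gamma)(W(\xi,\gamma)+1)\Big)^{1/2}.
\]
\end{fact}

\begin{lemma}[cf.\ \cite{GS00}]\label{lem:code}
There is a sign lock with threshold $\rho=2\kappa\sqrt m$.
\end{lemma}
\begin{proof}
Let $q=\sqrt m$, index the coordinates by $(\xi,\zeta)\in\Fq^2$, and let $\Tr:\Fq\to\mathbb F_2$ be the trace. Put $P_k(X)=\sum_{i=1}^{\kappa}k_iX^{i-1}$ and $s_{\xi,\zeta}=(-1)^{\Tr(\zeta P_k(\xi))}$. The string $Z$ is empty, so hiding is trivial.

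Given $w$, let $\hat w(\xi,\gamma)=\sum_\zeta w_{\xi,\zeta}(-1)^{\Tr(\zeta\gamma)}$ and $W=\max(\hat w,0)$. By Parseval's identity, $\sum W(W+1)\le2\sum\hat w^2=2q\|w\|^2$. Also $\sum_\xi W(\xi,P_k(\xi))\ge\sum_\xi\hat w(\xi,P_k(\xi))=\langle w,s\rangle$. So if $\langle w,s\rangle>\sqrt{2\kappa q}\,\|w\|$, the list of Fact~\ref{fact:gs} contains $P_k$, from which we compute $(k,s)$.
\end{proof}

\subsection{The Benchmark Class}\label{sec:class}
Fix a sign lock with threshold $\rho$, and efficiently computable integer parameters $\kappa,m,d,\Lambda$ such that $m$ is a power of $4$ and
\begin{equation}\label{eq:params}
T^{\Omega(1)}\le\kappa\le T,\qquad 4\le m\le\Lambda\le T,\qquad d\le T\le dm^3/8 .
\end{equation}
Let $G:\{0,1\}^\kappa\to\{0,1\}^\kappa\times\{\pm1\}^d$ be a pseudorandom generator.

A \emph{node} is a triple $v=(j,Z,z)$, where $j\in[m]$, $z\in\{0,1\}^\kappa$, and $Z$ is a string of the length that $\Lock$ outputs. If $j\ge2$ and $G(z)=(z',c)$, then the node \emph{just below} $v$ is $(j-1,Z,z')$, and we say that $v$ \emph{reveals} the table $c$ for it. By iterating, $v$ determines $j-1$ nodes below it and reveals a table for each. It reveals no table for itself.

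A triple $(k,s,Z)$ defines a \emph{path} $v_1,\dots,v_m$ with tables $c_1,\dots,c_m$:
\[
z_m=k,\qquad (z_{j-1},c_j)=G(z_j),\qquad v_j=(j,Z,z_{j-1})\qquad(j=m,\dots,1).
\]
The nodes below $v_j$ are $v_1,\dots,v_{j-1}$, and the tables it reveals for them are $c_1,\dots,c_{j-1}$.

A context is a triple $x=(\ell,v,i)$ consisting of a \emph{tag} $\ell\in[\Lambda]$, a node $v$, and a position $i\in[d]$. Define
\[
f_{k,s,Z}(\ell,v,i)=\begin{cases}s_j\,c_j[i]&\text{if }v=v_j\text{ for some }j,\\0&\text{otherwise.}\end{cases}
\]
The class $\cF$ consists of the \emph{path functions} $f_{k,s,Z}$ with $(s,Z)=\Lock(k;\omega)$ for some $\omega$, together with all $\{\pm1\}$-valued functions of the tag. It contains the constant $1$, its members can be evaluated in time $\poly(T)$, and $|\cF|\le2^{2\kappa}+2^\Lambda$.

\subsection{An Efficient Regression Algorithm}\label{sec:learner}
Learning each table separately would cost about $md$. We show how to pay only about $\rho d$. For now fix $a,b$. We build an algorithm $\cA_{a,b}$ that competes with $b+af$ for every path function $f$. The sequence is arbitrary: it may visit any nodes in any order.

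\paragraph{Learners at a node} Each node $v$ has two learners, which run only on the rounds at $v$ and are created at the first such round.

The first, $\cC_v$, is the mixture of the constant $b$, with prior $1-1/T$, and the table learner on $[d]$, with prior $1/T$. On every prefix its regret to $b$ is at most $4/T$, and its regret to any function of the position is at most
\[
D:=\big\lceil d(2\ln(T+1)+1)+2\ln T\big\rceil .
\]

The second, $\cN_v$, is the mixture of $\cC_v$, with prior $1-1/T$, and experts $(\tau,\sigma)\in[T]\times\{\pm1\}$, with prior $1/(2T^2)$ each. If round $\tau$ has passed and its node reveals a table $c$ for $v$, expert $(\tau,\sigma)$ predicts $b+a\sigma c[i]$. Otherwise it copies $\cC_v$.

Let $\cB$ be the algorithm that answers each round at a node $v$ using $\cN_v$.

\paragraph{Votes} Given a set $E$ of rounds and a table $c\in\{\pm1\}^d$, let
\[
\alpha=a\sqrt{|E|},\qquad\beta=\frac1{\sqrt{|E|}}\sum_{t\in E}c[i_t](y_t-b),
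\]
with $\beta=0$ if $E$ is empty. A bar denotes clipping to $[-\sqrt D,\sqrt D]$. Let $\vote(E,c)$ be $\bar\alpha\bar\beta$, rounded toward zero to an integer. Then
\begin{equation}\label{eq:vote}
\vote(E,c)^2\le D\bar\alpha^2\le D^2 .
\end{equation}
Clipping keeps a few nodes from dominating the norm of the vector of votes. The next lemma shows that it is harmless: when $|\beta|$ exceeds $\sqrt D$, the table learner earns back the excess.

\begin{lemma}\label{lem:vote}
Let $E$ be a prefix of the rounds at $v$, and let $c\in\{\pm1\}^d$ and $\sigma\in\{\pm1\}$. The regret of $\cC_v$ on $E$ to $b+a\sigma c[i]$ is at most $2\sigma\,\vote(E,c)-\bar\alpha^2+4$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the regret of $\cC_v$ on $E$ to the constant $b$. We have $\Delta\le4/T\le2$. The best predictor of the form $b+a'c[i]$ improves on $b$ by $\beta^2$, so also $\Delta\le D-\beta^2$. Hence
\[
\Delta\le2-\max(\beta^2-D,0)=2-\beta^2+\bar\beta^2 .
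\]
The predictor $b+a\sigma c[i]$ improves on $b$ by $2\sigma\alpha\beta-\alpha^2=\beta^2-(\alpha-\sigma\beta)^2$. Clipping is odd and $1$-Lipschitz, so the regret to this predictor is at most
\[
2+\bar\beta^2-(\alpha-\sigma\beta)^2\le2+\bar\beta^2-(\bar\alpha-\sigma\bar\beta)^2=2+2\sigma\bar\alpha\bar\beta-\bar\alpha^2 .
\]
Rounding adds at most $2$.
\end{proof}

\paragraph{Trying the lock} In every round $\tau$, with node $(j,Z,z)$, the algorithm does the following before predicting.
\begin{enumerate}
\item Call the current node $u_j$, and compute the nodes $u_1,\dots,u_{j-1}$ below it and their revealed tables $c_1,\dots,c_{j-1}$.
\item For $l<j$, let $E_l$ be the set of rounds at $u_l$ that precede every visit to $u_{l+1},\dots,u_j$. Set $w^\tau_l=\vote(E_l,c_l)$. For $l\ge j$, set $w^\tau_l=0$.
\item Compute the list $\Open(Z,w^\tau)$.
\end{enumerate}
By \eqref{eq:vote}, $\|w^\tau\|_\infty\le D$, which is at most $2^\kappa$ for large $T$. So this takes polynomial time, and the list has length at most some $L=\poly(T)$.

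For $(\tau,e)\in[T]\times[L]$, define an expert that copies $\cB$ before round $\tau$. From round $\tau$ on it predicts $b+af_{k',s',Z}(x)$, where $(k',s')$ is the $e$th entry of the list of round $\tau$. If there is no such entry, it keeps copying $\cB$. The algorithm $\cA_{a,b}$ is the uniform mixture of $\cB$ and these $TL$ experts.

\begin{lemma}\label{lem:regret}
On every sequence of length at most $T$ and for every path function $f$, the regret of $\cA_{a,b}$ to $b+af$ is $O(\rho D+m\log T)$.
\end{lemma}
\begin{proof}
Let $f=f_{k,s,Z}$, with path $v_1,\dots,v_m$ and tables $c_1,\dots,c_m$. All regrets below are to $b+af$. Suppose that some round at a node of this path produces a list containing $(k,s)$, and consider the first such round. One of the experts copies $\cB$ before that round and equals $b+af$ from then on. So we may delete that round and all later ones. Up to an additive $2\ln(TL+1)=O(\log T)$, it therefore suffices to bound the regret of $\cB$ on a sequence in which \emph{no round on the path produces $(k,s)$}.

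At a node off the path, $b+af=b$, so $\cN_v$ has regret at most $8/T$. These nodes contribute at most $8$ in total. We are done if the path is never visited.

Otherwise, let $E_l$ be the set of rounds at $v_l$ that precede every visit to $v_{l+1},\dots,v_m$. It is a prefix of the rounds at $v_l$. Let $R_l$ be the regret of $\cC_{v_l}$ on $E_l$. If one of $v_{l+1},\dots,v_m$ is visited, first in round $\tau'$, then the expert $(\tau',s_l)$ of $\cN_{v_l}$ copies $\cC_{v_l}$ on $E_l$ and equals $b+af$ afterwards. If none is visited, then $E_l$ contains all rounds at $v_l$. In both cases the regret of $\cN_{v_l}$ is at most $R_l+2\ln(2T^2)$. It remains to bound $\sum_lR_l$.

Let $v_j$ be the highest visited node of the path, and let $\tau$ be the round of its first visit. We have $R_j\le D$, and $R_l=0$ for $l>j$. For $l<j$, the set $E_l$ and the table $c_l$ are exactly those used in round $\tau$, so $w^\tau_l=\vote(E_l,c_l)$. Let $\bar\alpha_l$ be the corresponding value of $\bar\alpha$, and let $A=(\sum_{l<j}\bar\alpha_l^2)^{1/2}$. Round $\tau$ did not produce $(k,s)$. So the opening property and \eqref{eq:vote} give
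\[
\langle w^\tau,s\rangle\le\sqrt\rho\,\|w^\tau\|\le\sqrt{\rho D}\,A .
\]
By Lemma~\ref{lem:vote} with $\sigma=s_l$,
\[
\sum_{l<j}R_l\le2\langle w^\tau,s\rangle-A^2+4m\le2\sqrt{\rho D}\,A-A^2+4m\le\rho D+4m.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:easy}
The class $\cF$ has a regression algorithm with regret $O((\rho d+\Lambda)\log T)$ that runs in time $\poly(T)$. Every regression algorithm for $\cF$, efficient or not, has regret at least $\Lambda/4$.
\end{theorem}
\begin{proof}
Fix a sequence and a path function $f$, and write $f_t=f(x_t)\in\{-1,0,1\}$. If $f_t$ is constant, there is a least squares fit with $a=0$. Otherwise the least squares slope is
\[
a=\frac{\sum_{t,t'}(f_t-f_{t'})(y_t-y_{t'})}{\sum_{t,t'}(f_t-f_{t'})^2}\in[-1,1].
\]
In both cases the intercept is in $[-1,2]$. Rounding the two optimal coefficients to multiples of $1/T$ raises the loss by at most $T(2/T)^2\le4$.

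Now take the uniform mixture of the $O(T^2)$ algorithms $\cA_{a,b}$ for this grid and the table learner on the tags. By Lemma~\ref{lem:regret}, its regret to the affine transformations of path functions is $O((\rho d+m)\log T)$. Its regret to any function of the tag is $O(\Lambda\log T)$.

For the second claim, present each tag once with a fair coin as its label. Any algorithm has expected loss at least $\Lambda/4$, while $(1+f)/2$ has loss $0$ for some function $f\in\cF$ of the tag.
\end{proof}

\subsection{Hardness of Multicalibration}\label{sec:hard}
The adversary draws $k$ and $\omega$ uniformly, and computes $(s,Z)=\Lock(k;\omega)$ and the associated path. For $j=1,\dots,m$ in order, and for each $i\in[d]$, it presents the context $(j,v_j,i)$ for $m^2/8$ rounds, with independent labels drawn from $\Ber(\mu_j+\epsilon c_j[i])$. It stops after $T$ rounds, which is possible by \eqref{eq:params}. This adversary is oblivious and runs in polynomial time.

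\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that, against this adversary, every efficient forecaster has $\E[\bK_1(\pi,\cF)]\ge c_0/(m\ln m)$ for all sufficiently large $T$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:predict} with the tag as the level and $f^*=f_{k,s,Z}$. In a round with context $(j,v_j,i)$ we have $g_t=c_j[i]$, so its hypotheses hold. Both $\bK_1(\pi,f^*)$ and $\bK_1(\pi,\cG)$ are at most $\bK_1(\pi,\cF)$. It is therefore enough to prove that $\E[g_th_t]\le1/4$ for every $t$.

Fix a round $t$ with context $(j,v_j,i)$. The node $v_j$ determines all lower nodes and their tables. So the interaction up to $\hp_t$, and hence $g_th_t$, can be sampled by a polynomial size circuit from $(Z,z_{j-1},c_j)$. By the hiding property we may replace $z_m=k$ with a uniform string independent of $Z$. A hybrid argument over at most $m$ applications of $G$ then lets us replace $(z_{j-1},c_j)$ with a uniform pair independent of $Z$. Since $T\le\poly(\kappa)$, these replacements change $\E[g_th_t]$ by $o(1)$, uniformly in $t$.

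After the replacements, $g_t$ is a fair sign, independent of $Z$, $z_{j-1}$ and the other entries of $c_j$. It enters the forecaster's view only through fewer than $m^2/8$ labels drawn from $\Ber(\mu_j+\epsilon g_t)$. As $\mu_j-\epsilon\in[\frac14,\frac34]$,
\[
\mathrm{KL}\big(\Ber(\mu_j+\epsilon)\,\|\,\Ber(\mu_j-\epsilon)\big)\le\frac{(2\epsilon)^2}{3/16}=\frac1{3m^2}.
\]
By Pinsker's inequality, the views given $g_t=1$ and given $g_t=-1$ are within total variation distance $\sqrt{1/48}<1/6$. Since $|h_t|\le1$, we get $\E[g_th_t]\le1/6$ after the replacements, and $\E[g_th_t]\le1/6+o(1)$ before them.
\end{proof}

We now choose the parameters.

\begin{corollary}\label{cor:owf}
Suppose one-way functions exist. Fix rational $\theta\in[1/3,1)$ and $\eta\in(0,1/6)$, and let $\lambda=T^\theta$. For all sufficiently large $T$ there is a class $\cF$ of $\{-1,0,1\}$-valued functions, evaluable in time $\poly(T)$ and with $\ln|\cF|=O(\lambda)$, such that:
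\begin{enumerate}
\item $\cF$ has a $\poly(T)$ time regression algorithm with regret $O(\lambda\log T)$, and no regression algorithm has regret below $\lambda/4$.
\item Some forecaster has $\E[\bK_2(\pi,\cF)]=\tilde O(\lambda/T)$, and so $\E[\bK_1(\pi,\cF)]=\tilde O((\lambda/T)^{1/2})$, against every adversary.
\item Against one oblivious polynomial time adversary, every efficient forecaster has, once $T$ is large enough,
\[
\E[\bK_1(\pi,\cF)]\ge(\lambda/T)^{2/5}\,T^{-\eta}\qquad\text{and}\qquad\E[\bK_2(\pi,\cF)]\ge(\lambda/T)^{4/5}\,T^{-2\eta}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Use the lock of Lemma~\ref{lem:code}, with $\kappa=\lceil T^\eta\rceil$ and $\Lambda=\lceil\lambda\rceil$. Let $m$ be the least power of $4$ with $m^3\ge8\rho T/\lambda$, and let $d=\lceil8T/m^3\rceil$. Since $\rho=2\kappa\sqrt m$, we have $m=\Theta((\kappa T/\lambda)^{2/5})$. Because $T/\lambda\le T^{2/3}$ and $\eta<1/6$, each of $\kappa$, $m$ and $\rho$ is $o(T^{1/3})$, and hence $o(\lambda)$. So \eqref{eq:params} holds, $\ln|\cF|=O(\lambda)$, and $\rho d\le\lambda+\rho=O(\lambda)$.

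The first claim is now Theorem~\ref{thm:easy}, and the second is Proposition~\ref{prop:upper}(c). The third follows from Theorem~\ref{thm:hard}, since $\kappa^{2/5}\ln m=o(T^\eta)$ and $\E[\bK_2]\ge(\E[\bK_1])^2$.
\end{proof}

\begin{remark}
We use $\Lambda$ tags, where $m$ would do, only to make the regret of the regression algorithm optimal for the class. The separation does not rely on this, or on an inefficient forecaster searching through $\cF$. By Proposition~\ref{prop:upper}(b), error $\tilde O((\lambda/T)^{1/2})$ is reached by a forecaster whose only access to $\cF$ is our polynomial time regression algorithm. The expensive part of that forecaster is a search over one sign per level set.
\end{remark}

\section{Tightness of the Efficient Rate: A Matching Bound from Obfuscation}\label{sec:obf}

Theorems~\ref{thm:easy} and~\ref{thm:hard} hold for any sign lock, and a smaller threshold gives a stronger bound. The threshold of Lemma~\ref{lem:code} grows like $\sqrt m$. Yet by Hoeffding's inequality, any fixed $w$ satisfies $\langle w,s\rangle>\sqrt{2\kappa}\,\|w\|$ with probability at most $e^{-\kappa}$ over a uniform $s$. So it is natural to ask for a threshold that does not depend on $m$.

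Let $C_{k,s}$ be a circuit that takes $w\in\mathbb Z^m$ with $\|w\|_\infty\le2^\kappa$, and outputs $(k,s)$ if $\langle w,s\rangle>\sqrt{2\kappa}\,\|w\|$ and $\bot$ otherwise. Let $C_\bot$ be a circuit of the same size that always outputs $\bot$.

\begin{ass}\label{ass:obf}
There is a randomized polynomial time algorithm $\Obf$ that always maps a circuit to an equivalent one, such that for $m\le\poly(\kappa)$ and independent uniform $k,s$, the pairs $(\Obf(C_{k,s}),k)$ and $(\Obf(C_\bot),k)$ are indistinguishable.
\end{ass}

The family $\{C_{k,s}\}$ is evasive in the sense of \cite{BBCKPS}. The assumption is a special case of strong indistinguishability obfuscation for $\mathrm{NC}^1$, which Bitansky et al.\ \cite{BCKP} show is equivalent to virtual grey box obfuscation and construct from assumptions on graded encodings. It is a much stronger kind of assumption than one-way functions, and we do not know how to derive it from standard ones.

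\begin{corollary}\label{cor:obf}
Suppose one-way functions exist and Assumption~\ref{ass:obf} holds. Then Corollary~\ref{cor:owf} holds with its lower bounds replaced by
\[
\E[\bK_1(\pi,\cF)]\ge(\lambda/T)^{1/3}\,T^{-\eta}\qquad\text{and}\qquad\E[\bK_2(\pi,\cF)]\ge(\lambda/T)^{2/3}\,T^{-2\eta}.
\]
\end{corollary}
\begin{proof}
Let $\Lock$ draw $s$ uniformly and output $Z=\Obf(C_{k,s})$, and let $\Open(Z,w)$ evaluate $Z$ on $w$. Opening holds with $\rho=2\kappa$. For hiding, both $(Z,k)$ and $(Z,k')$ are indistinguishable from $\Obf(C_\bot)$ paired with an independent uniform string. Generating all coins of $\Lock$ from $\omega$ with a pseudorandom generator preserves both properties. Now repeat the proof of Corollary~\ref{cor:owf}. This time $m=\Theta((\kappa T/\lambda)^{1/3})$.
\end{proof}

Proposition~\ref{prop:upper}(a) matches both exponents in polynomial time, even for the swap versions of the errors.

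\section{An Extension: Groups Defined by Two Attributes}\label{sec:tensor}

Let $\cX=[n]^3$. Let $\cF_{\rm pair}$ consist of the indicators of the groups $\{x:x[i]\in A,\ x[i']\in B\}$, for $i\ne i'$ and $A,B\subseteq[n]$. Then $\ln|\cF_{\rm pair}|=\Theta(n)$. For each pair of attributes these indicators are rank one Boolean matrices, so the algorithm of Hazan, Kale and Shalev-Shwartz \cite{HKS} learns them online in polynomial time, with regret $\tilde O(\sqrt{nT})$ for Lipschitz convex losses. This is the kind of oracle used in \cite{HLSS}. We do not claim the faster squared loss rate of Theorem~\ref{thm:easy} for this class.

The forecast acts as a third attribute in the multicalibration tests, which turns a matrix problem into a tensor problem. We use the standard conjecture for the latter \cite{RM}; see \cite{HSS,KWB} for evidence.

\begin{ass}[Tensor PCA]\label{ass:tpca}
Let $N\in\R^{n\times n\times n}$ have independent standard Gaussian entries, and let $s,u,v$ be independent and uniform in $\{\pm1\}^n$. For every constant $\delta>0$ and every $0\le\nu\le n^{-3/4-\delta}$, efficient algorithms distinguish $\nu\, s\otimes u\otimes v+N$ from $N$ with advantage $o(1)$.
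\end{ass}

\begin{theorem}\label{thm:tensor}
Fix $\eta\in(0,1/2)$ and let $T=n^3\lfloor n^{1/2-\eta}\rfloor$. Some forecaster has $\E[\bK_1(\pi,\cF_{\rm pair})]=\tilde O(T^{-1/3})$ against every adversary. Under Assumption~\ref{ass:tpca}, there is an oblivious adversary against which every efficient forecaster has $\E[\bK_1(\pi,\cF_{\rm pair})]=\Omega(1/(n\log n))$.
\end{theorem}

As $\eta\to0$, the lower bound approaches $T^{-2/7}$, which is again $(\lambda/T)^{2/5}$, now with $\lambda=n$.

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(c), since $n\le T^{1/3}$.

For the lower bound take $m=n$, define $\epsilon$ and $\mu_j$ as in Section~\ref{sec:predict}, and let $R=T/n^3$. The adversary draws $s,u,v$ and presents each context $(j,i,i')$ exactly $R$ times, with independent labels from $\Ber(\mu_j+\epsilon s_ju_iv_{i'})$. We apply Lemma~\ref{lem:predict} with level $j$ and $f^*(j,i,i')=u_iv_{i'}$. The function $f^*$ is a signed sum of four group indicators, and each member of $\cG$ is a difference of two. Let $U=\frac1T\sum_tg_th_t\le1$. If $\E[\bK_1(\pi,\cF_{\rm pair})]\le c_1/(n\ln n)$ for a small enough constant $c_1$, then the lemma gives $\E[U]\ge1/4$, and so $\Pr[U\ge1/8]\ge1/8$. We turn such a forecaster into a distinguisher.

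Let $\Phi$ be the standard Gaussian distribution function, and define $\nu'=\Theta(1/n)$ by $\Phi(\nu')=\frac12+2\epsilon$. Set $\nu=\nu'\sqrt R$, which is at most $n^{-3/4-\eta/3}$ for large $n$. An entry $Y$ of the input tensor is Gaussian with variance $1$ and mean $\nu g$, where $g=s_ju_iv_{i'}$ in the planted case and $g=0$ in the null case. Draw standard Gaussians $\xi_1,\dots,\xi_R$ with average $\bar\xi$. Given $g$, the variables $Y/\sqrt R+\xi_l-\bar\xi$ are independent Gaussians with mean $\nu'g$ and variance $1$. From each we make a label: with probability $1/2$ the indicator that the variable is positive, and otherwise a draw from $\Ber(j/n)$. These labels are independent with mean $\mu_j+\epsilon g$.

Run the forecaster on these labels, and compute $V=\frac1T\sum_th_t(y_t-\mu_{j_t})$. In the null case $V$ is an average of $T$ martingale differences bounded by $1$. In the planted case the same is true of $V-\epsilon U$. By Chebyshev's inequality, such an average has absolute value at least $\epsilon/16$ with probability at most $256/(T\epsilon^2)=o(1)$. So the test $V\ge\epsilon/16$ has advantage $1/8-o(1)$. By Assumption~\ref{ass:tpca}, this can happen for only finitely many $n$.
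\end{proof}

\section{Discussion and Conclusion}

The reduction of \cite{GJRR} shows that multicalibration is efficiently achievable whenever regression is. We have shown that this equivalence does not extend to optimal rates. Where $\lambda/\epsilon^2$ rounds suffice statistically, efficient forecasters can need about $\lambda/\epsilon^{5/2}$ rounds if one-way functions exist, and about $\lambda/\epsilon^3$ under Assumption~\ref{ass:obf}.

Our bound from one-way functions does not match the upper bound. Any sign lock with threshold $\poly(\kappa)\,m^{o(1)}$ would close the gap, and constructing one from a standard assumption is the main problem we leave open. Our cryptographic construction also relies on the order of the examples, so we do not know whether one-way functions give a similar separation in the batch setting. Finally, we do not know whether an efficient forecaster attains the bound of Theorem~\ref{thm:tensor}.

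\begin{thebibliography}{99}\small
\bibitem{BBCKPS} B.~Barak, N.~Bitansky, R.~Canetti, Y.~T.~Kalai, O.~Paneth, A.~Sahai. Obfuscation for evasive functions. TCC 2014.
\bibitem{BM} B.~Barak, A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
\bibitem{BCKP} N.~Bitansky, R.~Canetti, Y.~T.~Kalai, O.~Paneth. On virtual grey box obfuscation for general circuits. CRYPTO 2014.
\bibitem{Blum} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J.\ Comput., 1994.
\bibitem{CL} N.~Cesa-Bianchi, G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CLNR1} N.~Collina, J.~Lu, G.~Noarov, A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem{CLNR2} N.~Collina, J.~Lu, G.~Noarov, A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
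\bibitem{DDFGKO} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC 2025.
\bibitem{DLS} A.~Daniely, N.~Linial, S.~Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS 2013.
\bibitem{DGR} S.~Decatur, O.~Goldreich, D.~Ron. Computational sample complexity. SIAM J.\ Comput., 1999.
\bibitem{FP} G.~Farina, J.~C.~Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
\bibitem{GJRR} S.~Garg, C.~Jung, O.~Reingold, A.~Roth. Oracle efficient online multicalibration and omniprediction. SODA 2024.
\bibitem{GMS} R.~Ghuge, V.~Muthukumar, S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. ICML 2025.
\bibitem{GHR} P.~Gopalan, L.~Hu, G.~N.~Rothblum. On computationally efficient multi-class calibration. COLT 2024.
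\bibitem{GKRSW} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan, U.~Wieder. Omnipredictors. ITCS 2022.
\bibitem{GKR} P.~Gopalan, M.~P.~Kim, O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS 2023.
\bibitem{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~M.~Pai, A.~Roth. Online multivalid learning: means, moments, and prediction intervals. ITCS 2022.
\bibitem{GS99} V.~Guruswami, M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. IEEE Trans.\ Inf.\ Theory, 1999.
\bibitem{GS00} V.~Guruswami, M.~Sudan. List decoding algorithms for certain concatenated codes. STOC 2000.
\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, M.~Luby. A pseudorandom generator from any one-way function. SIAM J.\ Comput., 1999.
\bibitem{HK} E.~Hazan, S.~Kakade. (Weak) calibration is computationally hard. COLT 2012.
\bibitem{HKS} E.~Hazan, S.~Kale, S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
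\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, G.~N.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
\bibitem{HSS} S.~B.~Hopkins, J.~Shi, D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.
\bibitem{HLSS} L.~Hu, H.~Luo, S.~Senapati, V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.
\bibitem{JW} A.~Juels, M.~Wattenberg. A fuzzy commitment scheme. CCS 1999.
\bibitem{KV} R.~Koetter, A.~Vardy. Algebraic soft-decision decoding of Reed--Solomon codes. IEEE Trans.\ Inf.\ Theory, 2003.
\bibitem{KWB} D.~Kunisky, A.~S.~Wein, A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.
\bibitem{LSS} H.~Luo, S.~Senapati, V.~Sharan. Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885, 2025.
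\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth, S.~Xie. High-dimensional prediction for sequential decision making. ICML 2025.
\bibitem{Oko} P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
\bibitem{QV} M.~Qiao, G.~Valiant. Stronger calibration lower bounds via sidestepping. STOC 2021.
\bibitem{RM} E.~Richard, A.~Montanari. A statistical model for tensor PCA. NeurIPS 2014.
\bibitem{Ser} R.~Servedio. Computational sample complexity and attribute-efficient learning. J.\ Comput.\ Syst.\ Sci., 2000.
\end{thebibliography}

\appendix
\section{Missing Details from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
All three forecasters use a grid $\cP=\{0,\frac1m,\dots,1\}$. In round $t$ each one computes a function $u_t:\cP\to[-1,1]$ and then forecasts as follows. If $u_t(0)\le0$, it forecasts $0$. Otherwise, if $u_t(1)\ge0$, it forecasts $1$. Otherwise there are adjacent grid points $p,p'$ with $u_t(p)>0\ge u_t(p')$, and it randomizes between them so that $\E[u_t(\hp_t)]=0$.

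Write $e_t=y_t-\hp_t$. In the first two cases $u_t(\hp_t)e_t\le0$. In the third, we may replace $y_t$ by $(p+p')/2$ in $\E[u_t(\hp_t)e_t]$, so $\E[2u_t(\hp_t)e_t]\le\E|u_t(\hp_t)|/m$. Since $|u|/m-u^2\le1/(4m^2)$,
\[
H:=\sum_t\big(2u_t(\hp_t)e_t-u_t(\hp_t)^2\big)\qquad\text{satisfies}\qquad\E[H]\le\frac T{4m^2}.
\]
We view $u_t(\hp_t)$ as a prediction of $e_t\in[-1,1]$ under squared loss. Rescaling from $[0,1]$ to $[-1,1]$ multiplies regret bounds by $4$. If these predictions have regret at most $R$ to a sequence $\phi_t$, then
\begin{equation}\label{eq:app}
\sum_t(2\phi_te_t-\phi_t^2)\le H+R .
\end{equation}

(a) Keep one copy of the regression algorithm for each $p\in\cP$, let $u_t(p)$ be its prediction on $x_t$, and give the example $(x_t,e_t)$ only to copy $\hp_t$. For any $\{f_p\}$, take $\phi_t=K(p,f_p)f_p(x_t)$ on $S(p)$. Then \eqref{eq:app} gives $T\,\bsK_2(\pi,\cF)\le H+4(m+1)r$. Take $m=\lceil(T/r)^{1/3}\rceil$.

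(b) Keep one copy for each $\sigma\in\{\pm1\}^\cP$, trained on the examples $(x_t,\sigma(\hp_t)e_t)$. Expert $\sigma$ proposes $\sigma(p)$ times the prediction of its copy, and $u_t(p)$ is the mixture of the proposals under the uniform prior. Given $f$, take $\phi_t=\bK_1(\pi,f)\sigma(\hp_t)f(x_t)$, where $\sigma(p)$ is the sign of $K(p,f)$. Then \eqref{eq:app} gives $T\,\bK_1(\pi,\cF)^2\le H+4r+8(m+1)\ln2$. Take $m=\lceil T^{1/3}\rceil$.

(c) Let $u_t(p)$ be the uniform mixture of the experts $a(p)f(x_t)$, where $f\in\cF$ and $a$ maps $\cP$ to multiples of $1/m$ in $[-1,1]$. Given $f$, choose $a(p)$ within $1/m$ of $K(p,f)$. Then \eqref{eq:app} gives
\[
T\,\bK_2(\pi,\cF)\le H+T/m^2+8\ln|\cF|+8(m+1)\ln(2m+1).
\]
Take $m=\lceil(T/\ln T)^{1/3}\rceil$.
\end{proof}

\end{document}
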